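\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\title{An asymptotically sharp occurrence threshold\\ for backtracking GUC algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\n}[1]{\overline{#1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\maketitle

\section{Introduction}
A DPLL-type algorithm \cite{DP,DLL} looks for a satisfying assignment
of a formula in CNF by fixing variables one at a time and
backtracking when it reaches a contradiction. A standard rule is to
take the next variable from a shortest clause. We study two
algorithms built on this rule. GUC \cite{ChaoFr} first tries to
satisfy a random literal of a random shortest clause. Randomized GUC
\cite{Nik} picks the variable in the same way and tosses a coin for
its first value. Both backtrack chronologically and learn no clauses.

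Nikolenko \cite{Nik} constructed provably satisfiable formulas on
which these algorithms take exponential time. In his formulas a wrong
guess uncovers an unsatisfiable formula that is hard to refute, and
the variables that control this occur in a linear number of clauses.
Hard unsatisfiable formulas also underlie the lower bounds for random
formulas in \cite{ABM}, and those for wider classes of algorithms in
\cite{AHI,Its}. We ask how many occurrences per variable a hard
satisfiable instance really needs.

Call a formula a \emph{$(k,d)$-formula} if every clause has exactly
$k$ literals and every variable occurs in at most $d$ clauses. For
$d\le k$ such a formula can be satisfied by finding a matching
\cite{Tovey}. Up to $d=2^k/(ek)$ it is still satisfiable \cite{KST},
and local search solves it in expected polynomial time \cite{MT}. We
show that the two GUC algorithms break down earlier than either
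method, and we find the point where they do. Fix $0<\eps<1$ and a
sufficiently large $k$, and let $N$ be the number of variables. The
following holds for both algorithms, with or without the pure literal
rule.
\begin{itemize}
\item If $d\le(1-\eps)k/\log_2k$, then on every $(k,d)$-formula the
expected number of backtracks is at most $2^{-\eps k/20}N$
(Theorem~\ref{easy}).
\item If $d\ge(1+\eps)k/\log_2k$, then on an infinite family of
satisfiable $(k,d)$-formulas the running time is $2^{\Omega(N)}$ with
probability $1-2^{-\Omega(N)}$. In particular, restarts do not help
(Theorem~\ref{hard}).
\end{itemize}
The second result cannot be obtained by hiding a hard unsatisfiable
formula, because that method has a higher threshold of its own
(Theorem~\ref{cores}). If $d\le(1-\eps)k$, then with high probability
every unsatisfiable formula met by Randomized GUC has an
unsatisfiable subformula with $O(\log N)$ clauses. For GUC we prove
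the same when $d\le k/150$. For $d=k+5$, both algorithms can be led,
with constant probability, to a formula that is exponentially hard
for resolution.

Informally, the value $k/\log_2k$ arises as follows. A contradiction
in so sparse a formula contains a clause of length at most about
$\log_2k$. The algorithm overlooks it only while it is supplied with
other clauses that are at least as short. Working through one of them
fixes up to $\log_2k$ variables and so deletes up to $d\log_2k$
literals, while producing a new one takes about $k$ deletions.

That backtracking can waste time above a small contradiction is a
familiar experimental fact \cite{GW,BS}. Our upper bound uses the
counting of connected sets of clauses introduced by Beck \cite{Beck}.
The closest threshold result we know concerns local search: Gao, He
and Jiang \cite{GHJ} show that WalkSAT and the Moser--Tardos algorithm
take linear expected time on $(3,2)$-formulas, but $2^{\Theta(\sqrt
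N)}$ on some $(3,3)$-formulas. A related question \cite{SE} asks
whether DPLL with splitting on random variables is efficient under
the Local Lemma condition. Theorem~\ref{hard} gives a negative answer
to its analogue for the shortest clause rule.

Section 2 fixes the notation and Section 3 collects known results.
The upper and lower bounds are proved in Sections 4 and 5, the second
threshold is treated in Section 6, and Section 7 lists open
questions.

\section{Preliminaries}
A formula is a set of clauses, and an assignment is a consistent set
of literals. The formula $F[I]$ is obtained from $F$ by deleting the
clauses satisfied by $I$ and the literals falsified by $I$. A clause
of $F$ is \emph{alive} at $I$ if $I$ does not satisfy it. Its
\emph{length} is then the number of its unassigned variables. A
literal is \emph{pure} if it occurs in the current formula and its
negation does not. Two clauses of $F$ are \emph{adjacent} if they
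share a variable. We write $\log$ for $\log_2$. Throughout, $k$ is a
sufficiently large constant, and constants in estimates involving $N$
may depend on $k$ and $\eps$.

\begin{figure}
\fbox{\parbox{12cm}{
{\bf One step at an assignment $I$}
\begin{enumerate}
\item (\emph{Unit step.}) If $F[I]$ has unit clauses, satisfy a
random one.
\item (\emph{Pure step.}) Otherwise, if $F[I]$ has pure literals,
satisfy a random one.
\item (\emph{Free step.}) Otherwise take a uniformly random shortest
clause of $F[I]$ and a uniformly random literal $l$ in it. GUC tries
$l$ first. Randomized GUC tries $l$ or $\n l$ first, with equal
probabilities.
\end{enumerate}
}}
\caption{GUC and Randomized GUC, as in \cite{Nik}}\label{alg}
\end{figure}

The algorithms are shown in Fig.~\ref{alg}. On reaching a
contradiction (an empty clause or two opposite unit clauses), they
\emph{backtrack} to the last free step that has not been flipped, and
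flip it. The running time is the number of \emph{choices}, that is,
of steps and flips. All our proofs remain valid if pure steps are
omitted.

In a unit or free step we say that the clause of $F$ from which the
chosen clause comes is \emph{selected}. If there are several, we take
the first in a fixed order. A pure step shortens no clause and
preserves satisfiability.

The assignments visited in a run are the \emph{nodes} of a tree. A
node $I$ is satisfiable if $F[I]$ is. The algorithm never backtracks
out of a satisfiable node, so these nodes form a path, the \emph{main
path}. Below an unsatisfiable node, both values are tried at every
free step.

\section{Known results on sparse formulas and graphs}
\begin{thm}[\cite{Tovey,KST}]\label{sat}
Every $(j,d)$-formula with $d\le j$ or $d\le 2^j/(ej)$ is satisfiable.
\end{thm}

Put $h=\lceil\log k+\log\log k\rceil+2$, so that $2^h/(eh)\ge k$.
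Cutting clauses down to $h$ literals gives the following fact.
\begin{quote}
$(*)$ A formula with at most $k$ occurrences per variable is
satisfiable if all its clauses have at least $h$ literals.
\end{quote}

\begin{thm}[\cite{Urqu}]\label{urq}
There is an infinite family of unsatisfiable formulas, with clause
lengths and occurrence numbers bounded by an absolute constant, in
which a formula with $m$ clauses requires resolution refutations of
size $2^{\Omega(m)}$.
\end{thm}

\begin{thm}[\cite{AC}]\label{ac}
There is an integer $D$ such that for every $m$ some graph with
$n\le Dm$ vertices and maximum degree at most $D$ retains a simple
path with $m$ edges whenever at most $n/2$ of its vertices are
deleted.
\end{thm}

We also need a known form of Tarsi's lemma (see \cite{AL}), whose
short proof we recall.

\begin{lem}\label{tarsi}
In a minimally unsatisfiable formula, every nonempty set $U$ of its
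variables meets more than $|U|$ clauses.
\end{lem}
\begin{proof}
Let $U$ be a minimal counterexample. Any $t$ of the clauses meeting
$U$ contain at least $t$ variables of $U$, since otherwise removing
those variables would give a smaller counterexample. By Hall's
theorem the clauses meeting $U$ can be satisfied using $U$ alone. The
other clauses avoid $U$ and are satisfiable by minimality, a
contradiction.
\end{proof}

\section{Easy formulas for GUC and Randomized GUC}
Let $F$ be a $(k,d)$-formula with $d\le k$, so that $|F|\le N$. Fix
$0<\delta<1/4$. We first show that it is unlikely for many
neighbouring clauses to lose most of their literals.

A free step of Randomized GUC is \emph{fair} if both values of its
variable leave a satisfiable formula. A free step of GUC is
\emph{fair} if the selected clause has length greater than $\delta
k$; by $(*)$, both values then leave a satisfiable formula as well.
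Thus fair steps lie on the main path and are never flipped. A
variable is a \emph{hit} on a clause $C$ if a fair step falsifies its
literal in $C$ while $C$ is alive.

Let $g\ge1$. A nonempty connected set $K\subseteq F$ is a
\emph{$g$-cluster} if every clause of $K$ can be declared the
\emph{owner} of at most $g$ of its variables in such a way that each
$C\in K$ has at most $\delta k$ variables that are neither hits on
$C$ nor owned by a clause of $K$. Let $Z(C)$ be the largest size of a
$g$-cluster containing $C$, or $0$ if there is none. This number
depends on the run.

\begin{lem}\label{cluster}
Let $k\ge k_0(\delta)$ and $gd\le(1-4\delta)k$. For GUC assume also
that $d\le\delta^2k/6$. Then for every clause $C$ and every integer
$j\ge0$,
$$P\left(Z(C)>\frac{jd}{2\delta}\right)\le2^{-\delta k(j+1)/2}.$$
\end{lem}
\begin{proof}
Let $K$ be a $g$-cluster containing $C$. Go through its clauses in
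the fixed order of $F$. Call a clause a \emph{seed} if at least
$\delta k$ hits on it occur in no earlier seed. Let $S$ be the set of
seeds, $i=|S|$, and let $W$ be the set of all their variables. Every
clause of $K$ has at least $(1-2\delta)k$ variables that are owned or
lie in $W$. Counting occurrences, we get
$$(1-2\delta)k|K|\le d(ik+g|K|)\le dik+(1-4\delta)k|K|.$$
Hence $|K|\le di/(2\delta)$, and the event in the lemma implies that
some cluster containing $C$ has $i\ge j+1$ seeds.

Next we count the possible sets $S$ of size $i$. Let $K_t$ consist of
the clauses of $K$ whose distance from $S$ within $K$ is at least
$t$. For $t\ge2$ these clauses avoid $W$, and the owners of their
variables lie in $K_{t-1}$. So $(1-2\delta)k|K_t|\le gd|K_{t-1}|$,
which gives $|K_t|\le(1-2\delta)|K_{t-1}|$. For
$R=1+\lceil(\ln k)/\delta\rceil$ we obtain $|K_R|\le|K|/k^2\le i$.

The set $B=\{C\}\cup S\cup K_R$ has at most $3i$ elements, and every
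clause of the connected set $K$ is within distance $R$ of it. So $B$
is connected by jumps of length at most $2R+1$, and it can be
traversed from $C$ in $6i$ such jumps. Each jump has at most
$k^{4R+2}$ possible targets. Therefore $S$ belongs to a family,
determined by $F$, $C$ and $i$, of at most
$2^{3i}k^{6i(4R+2)}=2^{O(i\log^2k)}$ sets.

Fix a set $C_1,\ldots,C_i$ from this family, listed in the order of
$F$. Let $V_t$ be the set of variables of $C_t$ that occur in none of
$C_1,\ldots,C_{t-1}$, and let $u=\lceil\delta k\rceil$. We claim that
the probability that every $V_t$ contains $u$ hits on $C_t$ is at
most $2^{-ui}$.

For Randomized GUC, the first $u$ fair steps on $V_t$ must all
falsify literals of $C_t$, since a satisfied clause gets no more
hits. The sets $V_t$ are disjoint, and the fairness of a step is
determined before its coin is tossed. This gives the claim.

For GUC, specify the $ui$ variables and the clauses from which they
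are picked. A clause is selected in at most one fair step, and it
then yields the specified variable with probability less than
$1/(\delta k)$. So the probability is at most
$$\binom ku^i\left(\frac d{\delta k}\right)^{ui}\le
\left(\frac{ed}{\delta^2k}\right)^{ui}\le2^{-ui}.$$
It remains to sum $2^{O(i\log^2k)-\delta ki}$ over $i\ge j+1$.
\end{proof}

Now let $d\le(1-\eps)k/\log k$. Take $\delta=\eps/5$ and $g=h$. The
conditions of Lemma~\ref{cluster} hold for large $k$.

Call an alive clause \emph{short} if its length is at most $h$. The
nodes that have a short clause split into maximal connected subtrees,
which we call \emph{crises}. Every contradiction is reached inside a
crisis. The parent of the top node of a crisis has no short clause,
so by $(*)$ the top node is on the main path. To each crisis attach a
clause $C$ that is short at its top node. Different crises get
different clauses, because $C$ is satisfied by the time the main path
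leaves the crisis.

Fix a contradictory node in the crisis of $C$, and consider the path
to it from the root. Let $K^*$ be the set of clauses that are alive
with length at most $\delta k$ somewhere on this path. Every step on
the path that is neither pure nor fair selects a clause of $K^*$. Let
that clause own the variable of the step. A clause owns at most $h$
variables. Indeed, if it is selected in such a step with length
greater than $h$, then by $(*)$ the algorithm is GUC and the step is
never flipped, so the clause is satisfied at once.

When a clause of $K^*$ reaches length at most $\delta k$, each
variable it has lost is a hit on it or is owned by a clause
containing that variable. So the component $K$ of $K^*$ that contains
$C$ is an $h$-cluster, and $1\le|K|\le Z$, where $Z=Z(C)$.

All clauses that are short on the part of the path inside the crisis
belong to $K$. Those that are short at the top node contain the
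variable assigned just before it, and each later one is made short by
a step that selects a short clause. Write $1$ for each free step on
this part at which the path satisfies the selected clause, and $0$
for each other free step. The resulting word has length at most $hZ$
and at most $Z$ ones. The words of two contradictory nodes differ at
the position where their paths diverge. Hence the crisis contains at
most $\sum_{t\le Z}\binom{hZ}t\le(eh)^Z$ contradictory nodes.

Since $d\log(eh)=o(k)$, the expected number of backtracks is at most
$$|F|\sum_{j\ge0}(eh)^{(j+1)d/(2\delta)}\,2^{-\delta k(j+1)/2}
\le2^{-\delta k/4}N.$$
At most $N$ choices are made between two backtracks, and we arrive at
the upper bound.

\begin{thm}\label{easy}
Let $0<\eps<1$, $k\ge k_0(\eps)$ and $d\le(1-\eps)k/\log k$. On every
$(k,d)$-formula with $N$ variables, GUC and Randomized GUC make at
most $2^{-\eps k/20}N$ backtracks and $O(N^2)$ choices in expectation.
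\end{thm}

\section{Hard formulas for GUC and Randomized GUC}
We shall lead the algorithm to a small contradiction whose clauses
have length about $\log k$. At the same moment it will start on a
long chain of slightly shorter clauses, called a fuse, in which
working through one clause shortens the next. The fuses are laid
along the edges of a graph from Theorem~\ref{ac}, so that a long one
remains after many failed attempts.

\paragraph{Guards and igniters.}
We first build a formula whose variables and clauses we call
\emph{main}. Then, for every main variable $x$, we add $k-1$ new
variables and two \emph{guards}
$$(x\vee z_1\vee\dots\vee z_{k-1}),\qquad
(\n x\vee\n{z_1}\vee\dots\vee\n{z_{k-1}}).$$
We call $x$ \emph{fresh} while these $k$ variables are all
unassigned. A pure step cannot assign any of them while $x$ is fresh.
A node is \emph{calm} if all alive clauses have length $k$ and the
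next step is free. The root is calm.

Let $l_1,\ldots,l_M$ be literals of distinct variables. With a new
variable $y$, put
$$Q_2=\{(y\vee l_1),(\n{l_1}\vee l_2),\ldots,(\n{l_{M-1}}\vee l_M)\}.$$
Given $Q_j=\{B_1,\ldots,B_t\}$, take new variables $y_0,\ldots,y_t$
and let $Q_{j+1}$ consist of the clauses
$$B_i\vee y_i\qquad\mbox{and}\qquad
S_i=(\n{y_i}\vee y_{i-1}\vee\cdots),\qquad 1\le i\le t,$$
where each $S_i$ is filled to length $j+1$ with new variables of its
own. We call $Q_k$ the \emph{igniter} for $l_1,\ldots,l_M$, and its
clause $S_1$ the \emph{starting clause}. The variables of the $l_i$
occur in it at most twice, and its new variables at most three times.

\begin{lem}\label{fire}
Let $F$ be a $(k,d)$-formula with guards whose main clauses include
this igniter. Suppose that every clause outside the igniter has at
least two variables other than those of $l_1,\ldots,l_{M-1}$. Consider
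a calm node at which all variables of the igniter are fresh. With
probability at least $\gamma/|F|$, where $\gamma=\gamma(k,d,M)>0$,
the igniter \emph{fires} at this node: the algorithm selects the
starting clause and, without backtracking, goes on to satisfy
$l_1,\ldots,l_M$, while its other non-pure steps assign only new
variables of the igniter.
\end{lem}
\begin{proof}
For $j=k-1,\ldots,2$ we ask the algorithm to select the clauses
$S_1,\ldots,S_t$ of $Q_{j+1}$ in turn and to satisfy $\n{y_i}$ in
$S_i$. This turns $Q_{j+1}$ into $Q_j$. At its turn $S_1$ has length
$j+1$, like all alive clauses of the igniter, and each later $S_i$
has length $j$. Outside the igniter only guards get shortened, to
length $k-1$. So the requested clause is always a shortest one.
Intervening pure steps do not affect the igniter, because its
unassigned variables are fresh.

Finally we ask the algorithm to satisfy $l_1$ in $(y\vee l_1)$. Unit
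steps then satisfy $l_2,\ldots,l_M$, and by assumption no other unit
clause appears before this is finished. The first request is met with
probability at least $1/(2k|F|)$. Each later one chooses among
shortened clauses. Their number and the number of requests are
bounded in terms of $k$, $d$ and $M$.
\end{proof}

\paragraph{The formula.}
Take a graph from Theorem~\ref{ac} and replace each edge by two
opposite arcs. Put
\begin{gather*}
w=\lfloor\log k-2\log\log k\rfloor,\qquad b=\lfloor w^{3/4}\rfloor,
\qquad r=\lfloor w^{1/3}\rfloor,\\
s=w-b-r-1,\qquad q=\lceil k/s\rceil,\qquad p=Dq+1.
\end{gather*}
Let $T$ be an even constant, large enough in terms of $k$. A
\emph{block} is a set of $s$ variables.

Every vertex $v$ gets new blocks $P_{v,1},\ldots,P_{v,p}$ and a set
$E_v$ of $b$ new variables. For every arc $a$ leaving $v$ we reserve
$q$ of the blocks $P_{v,1},\ldots,P_{v,p-1}$ and a set $E_a\subseteq
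E_v$ of size $\lfloor b/D\rfloor$. Different arcs get disjoint
reservations. Every arc $a=(v,u)$ also gets new blocks
$X_1,\ldots,X_T$. The \emph{string} of $a$ lists the variables of its
reserved blocks and then those of $X_1,\ldots,X_T$, in this order.

The \emph{fuse} of $a$ has one clause for each block except the first
in the sequence
$$P_{v,p},\ X_1,\ \ldots,\ X_T,\ P_{u,1},\ \ldots,\ P_{u,p}.$$
All its literals are positive. The clause of a block contains that
block (its \emph{own} block), the preceding block, and $b$ variables
called its \emph{exits}. The exits of the last clause are the
variables of $E_u$, and all other exits are new. The first clause
also contains $E_v\setminus E_a$. The clauses are then filled to
length $k$ as follows.
\begin{itemize}
\item The clause of $X_i$ takes the nearest preceding variables of
the string. Thus it meets the string in an interval of fewer than $k$
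variables that ends with $X_i$.
\item The clauses of $P_{u,1},\ldots,P_{u,p}$ take disjoint sets of
variables from $X_{T/2+1},\ldots,X_{T-1}$.
\end{itemize}

The \emph{trap} of $a$ consists of a core and an igniter. The
\emph{core} has all $2^w$ clauses on $w$ new variables, each filled
with the same $k-w$ new positive literals. The list of the igniter
first falsifies these $k-w$ literals. It then sets one variable of
$E_a$ to true, and sets the rest of $E_v$ and all of
$P_{v,1},\ldots,P_{v,p}$ to false.

Let $F$ consist of all fuses, traps and guards. A variable lies in at
most $q$ of the intervals above, and $2^w+4\le q$. It follows that
every variable occurs in at most
$$q+4D+2=(1+o(1))\,k/\log k$$
clauses, where $o(1)$ refers to $k\to\infty$. By Theorem~\ref{sat},
$F$ is satisfiable and all calm nodes are on the main path. Both $N$
and $|F|$ are $\Theta(m)$, and Lemma~\ref{fire} applies to every
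igniter. The \emph{variables of an arc} are those of its fuse and its
trap. An arc is \emph{fresh} if all its variables are fresh.

\paragraph{The search after an igniter fires.}
\begin{lem}\label{burn}
Let $a_1,\ldots,a_t$ be a simple directed path of arcs that are fresh
at a calm node $I$. Suppose that the igniter of $a_1$ fires at $I$
and leads to a node $J$. Then with probability at least $1/8$ the
algorithm visits at least $\frac12(3/2)^t$ nodes below $J$.
\end{lem}
\begin{proof}
The core of $a_1$ makes $J$ unsatisfiable, so both values are tried
at every free step below it. Let $C_1,C_2,\ldots$ be the clauses of
the fuses of $a_1,\ldots,a_t$ in order, and let $A_i$ be the own
block of $C_i$. If $C_i$ is the last clause of $a_j$ with $j<t$, its
\emph{good} exits are those in $E_{a_{j+1}}$. In all other clauses
every exit is good.

Say that a node has \emph{rank} $i$ if the non-pure steps leading to
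it from $J$
\begin{itemize}
\item assign only variables from the own blocks and exits of
$C_1,\ldots,C_i$;
\item set one good exit of each of these clauses to true, and
everything else they assign to false;
\item assign all of $A_1,\ldots,A_{i-1}$, and all but at most $r$ of
the $s+b$ variables in $A_i$ and the exits of $C_i$.
\end{itemize}
The node $J$ has rank $0$. Unassigned variables of $a_1,\ldots,a_t$
stay fresh on the branches considered here, so pure steps do not
assign them.

Take a node of rank $i<t$. The clause $C_{i+1}$ is alive. Its
unassigned variables are those of $A_{i+1}$, its $b$ exits, and at
most $r$ others, which we call \emph{leftovers}. So its length is at
most $s+b+r<w$. We claim that it is the only shortest clause, and
stays so while its variables are falsified.

Let $C$ be another alive clause. It had length $k$ at $I$, and it has
lost only variables assigned by non-pure steps since then. If $C$ is
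a guard or belongs to a trap, its length is at least $w$. If it is
the clause of a block $P_{u,j}$ on an arc outside the path, it still
has its $k-2s-b\ge w$ filling variables. Any other fuse clause $C$
still has its whole own block and all its exits. There are three
cases for its preceding block.
\begin{itemize}
\item The block is $A_{i+1}$, and $f$ of its variables are
unassigned. Then $C$ has length at least $f+s+b$, while $C_{i+1}$ has
length at most $f+r+b$.
\item It is another block, with no assigned variable. Then $C$ has
length at least $2s\ge w$.
\item It is $P_{v,p}$ for a vertex $v$ that the path has already
passed, and $C$ is the first clause of an arc that leaves the path at
$v$. Then $C$ contains the true variable of $E_v$, so it is not alive
after all.
\end{itemize}
This proves the claim.

Follow the branch that falsifies the variables of $C_{i+1}$. By the
claim, the algorithm takes them in a uniformly random order. Each of
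them is also set to true at a child of the node where it is taken,
the last one by a unit step. If there is no leftover among the last
$r$ variables, then every good exit among these $r$ gives a node of
rank $i+1$ in this way.

The probability of a leftover among the last $r$ is at most $r^2/s$,
which tends to $0$ as $k$ grows. The number of good exits among the
last $r$ is hypergeometric. Its mean is at least $r\lfloor
b/D\rfloor/w$, which tends to infinity, and its variance is at most
its mean. So for large $k$, with probability at least $3/4$, we get
two nodes of rank $i+1$, neither below the other.

The subtrees of these nodes use independent random choices. The
numbers of nodes of ranks $0,1,\ldots,t$ therefore dominate a
branching process $Y_0,\ldots,Y_t$ with two children with probability
$3/4$ and none otherwise. For this process $EY_t=(3/2)^t$ and
$EY_t^2\le2(3/2)^{2t}$. The Paley--Zygmund inequality gives
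$P(Y_t\ge\frac12EY_t)\ge1/8$.
\end{proof}

\paragraph{Repeated attempts.}
It remains to show that long fresh paths survive long enough. For
Randomized GUC, draw in advance a random value $\sigma(x)$ for every
variable $x$ of the blocks $X_i$. Use it as the first value if $x$ is
taken in a free step on the main path. This happens at most once, so
the distribution of the run is unchanged. For GUC let $\sigma$ be
identically true.

In each arc fix $\lfloor Ts/(2k)\rfloor$ disjoint intervals of $k$
variables inside $X_1,\ldots,X_{T/2}$. The arc is \emph{sealed} if
$\sigma$ is true on the whole of one of them. The first such interval
is its \emph{wall}. For large $T$ the arcs, of which there are at
most $Dn$, are unsealed independently with probability at most
$1/(16D)$. By the Chernoff bound, with probability $1-2^{-\Omega(n)}$
at most $n/8$ arcs are unsealed. Fix such a $\sigma$.

A \emph{round} is the part of the run from one calm node to the next,
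or to the end. At the outset we \emph{mark} both ends of every
unsealed arc. When a round starts by selecting a main clause, we mark
both ends of its arc. When it starts with a guard of $x$, we mark
both ends of one arc that has $x$ among its variables.

\begin{lem}\label{wall}
At every node of the main path, every arc with two unmarked ends is
fresh.
\end{lem}
\begin{proof}
We consider only steps on the main path. A selected clause either
starts a round or has been shortened earlier. So, unless a round
starts with a guard of $x$, the variable $x$ stays fresh until a step
selects a main clause and assigns $x$. If $x$ lies in a wall, that
step sets it to true. Indeed, true is the value tried first, and it
leaves a satisfiable formula, because $\n x$ occurs only in a guard
that can still be satisfied by $\n{z_1}$. Such a step shortens no
main clause.

Let $v$ be unmarked, so that all arcs at $v$ are sealed. Call a
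clause of a sealed fuse \emph{late} if it contains a variable of the
string beyond the wall. Let $R_v$ consist of the late clauses of the
arcs entering $v$, and of the traps and the fuse clauses that are not
late in the arcs leaving $v$. No clause has string variables on both
sides of a wall. Hence $R_v$ shares only wall variables with the
other main clauses. Also, the variables of $R_v$ belong only to arcs
at $v$. So no round has started with a clause of $R_v$ or with a
guard of one of its variables.

It follows that no clause of $R_v$ has been selected or shortened.
The first such event cannot be a selection, which needs an earlier
shortening. It cannot be a shortening either, because the step would
select a main clause outside $R_v$ and assign a wall variable.

Finally, if both ends of an arc $(v,u)$ are unmarked, then every main
clause containing one of its variables lies in $R_v\cup R_u$. None of
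these has been selected, so the arc is fresh.
\end{proof}

During the first $\lfloor n/8\rfloor$ rounds at most $n/2$ vertices
are marked. By Theorem~\ref{ac} and Lemma~\ref{wall} there is always
a simple directed path of $m$ fresh arcs. In particular, all these
rounds take place. At the start of each of them, consider the first
$\lfloor m/2\rfloor$ arcs of such a path. The events that their
igniters fire are disjoint. They do not involve $\sigma$, and each
has probability at least $\gamma/|F|$. By Lemma~\ref{burn}, whatever
happened before, the round takes at least $\frac12(3/2)^{m/2}$
choices with probability at least $\lfloor
m/2\rfloor\gamma/(8|F|)=\Omega(1)$. The probability that this happens
in none of the rounds is $2^{-\Omega(n)}$. Since $m$, $n$ and $N$
have the same order, the lower bound follows.

\begin{thm}\label{hard}
Let $0<\eps<1$, $k\ge k_0(\eps)$ and $d\ge(1+\eps)k/\log k$. There
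are a constant $c>0$ and, for infinitely many $N$, a satisfiable
$(k,d)$-formula with $N$ variables on which each of GUC and
Randomized GUC makes more than $2^{cN}$ choices with probability at
least $1-2^{-cN}$.
\end{thm}

By the union bound, any schedule of independent restarts with
$2^{cN/2}$ choices in total succeeds on these formulas with
probability at most $2^{-cN/2}$.

\section{Hard unsatisfiable subformulas}
We now ask how large $d$ must be for the algorithm to meet a formula
that is hard to refute, as it does in \cite{Nik}. For Randomized GUC
let $d\le(1-\eps)k$, $\delta=\eps/4$ and $g=1$. For GUC let $d\le
k/150$, $\delta=1/5$ and $g=2$. Lemma~\ref{cluster} applies in both
cases.

Call a non-pure step on the main path \emph{implied} if one value of
its variable leaves an unsatisfiable formula. Let the $t$-th implied
step be made at $I_t$, and let $l_t$ be its wrong literal. Choose a
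minimal $M_t\subseteq F$ such that $M_t[I_t]\wedge l_t$ is
unsatisfiable. Since $M_t[I_t]$ is satisfiable, $M_t[I_t]\wedge l_t$
is minimally unsatisfiable. So $M_t$ is connected, and the set $U_t$
of variables of $M_t[I_t]$ contains the variable of $l_t$.

By Lemma~\ref{tarsi} and Hall's theorem, the variables of $U_t$ can
be matched to distinct clauses of $M_t$ that contain them. Let each
variable of $U_t$ that lies in no earlier $U_{t'}$ be owned by its
matched clause. That clause lies in no earlier $M_{t'}$, since the
variable was unassigned at $I_{t'}$ and would belong to $U_{t'}$.
Thus all variables of all the sets $U_t$ are owned, and no clause
owns more than one.

GUC may also make steps on the main path that are not pure, fair or
implied. Such a step selects a clause of length at most $\delta k$
and satisfies it for good. Let this clause own the variable of the
step as well.

Let $K^*$ consist of these clauses and of all the sets $M_t$. A
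variable of a clause $C\in M_t$ either lies in $U_t$ or was falsified
in $C$ by an earlier non-pure step. In both cases it is owned or is a
hit on $C$. For the other clauses of $K^*$ the same holds with at
most $\delta k$ exceptions. So the components of $K^*$ are
$g$-clusters. Apply Lemma~\ref{cluster} with $j=\lceil4\log N/(\delta
k)\rceil$ to all clauses. With probability at least $1-1/N$, every
$M_t$ has $O(\log N)$ clauses. Every unsatisfiable node $I$ of the
run extends some $I_t\cup\{l_t\}$, and then $M_t[I]$ is an
unsatisfiable subformula of $F[I]$.

In the other direction, let $H$ be a formula with $m$ clauses from
Theorem~\ref{urq}. Take new variables $x_1,\ldots,x_{km}$, with
indices modulo $km$, and the clauses
$$(x_{i+1}\vee\dots\vee x_{i+k-1}\vee\n{x_{i+k}}),\qquad 1\le i\le km.$$
Split these variables into $m$ intervals of length $k$. Fill the
$j$-th clause of $H$ to length $k$ with positive literals from the
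$j$-th interval. Give each interval an igniter that sets its first
$k-1$ variables to false, and add the guards. For large $k$ the
result is a $(k,k+5)$-formula $F$ with $\Theta(m)$ variables and
clauses. It is satisfiable by Theorem~\ref{sat}.

By Lemma~\ref{fire}, some igniter fires at the root with probability
at least $m\gamma/|F|=\Omega(1)$. Let $J$ be the resulting node. Pure
steps on the way assign no main variable. The formula $F[J]$ implies
that all $x_i$ are false, so it implies $H$ and is unsatisfiable.
Extend $J$ by setting all $x_i$ to false, setting the variables $y_i$
from the last stage of every other igniter to true, and satisfying
the alive guards by their variables $z_i$. Exactly $H$ remains.
Restrictions do not increase the size of resolution refutations, so
we have both parts of the last theorem.

\begin{thm}\label{cores}
Let $0<\eps<1$ and $k\ge k_0(\eps)$.
\begin{enumerate}
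\item Run Randomized GUC on a $(k,d)$-formula with $d\le(1-\eps)k$,
or GUC on one with $d\le k/150$. With probability at least $1-1/N$,
every unsatisfiable formula met in the run has an unsatisfiable
subformula with $O(\log N)$ clauses.
\item For infinitely many $N$ there is a satisfiable
$(k,k+5)$-formula with $N$ variables on which each of the two
algorithms, with probability $\Omega(1)$, meets an unsatisfiable
formula that requires resolution refutations of size $2^{\Omega(N)}$.
\end{enumerate}
\end{thm}

\section{Further work}
We have located the occurrence threshold of both algorithms at
$(1+o(1))k/\log k$. Our proofs need $k$ to be very large, and they do
not determine the threshold for small $k$, such as $k=3$. For hard
unsatisfiable subformulas, Theorem~\ref{cores} gives the threshold
$(1+o(1))k$ for Randomized GUC, but for GUC only its order
$\Theta(k)$. It would be interesting to know whether the two
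algorithms differ here.

The proof of Theorem~\ref{hard} relies on chronological backtracking.
An algorithm that jumps back to the cause of a contradiction would
not search the fuse exhaustively. Theorem~\ref{cores} suggests that
backjumping or clause learning moves the threshold of Randomized GUC
from $k/\log k$ to about $k$. We have not proved this.

\end{document}
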